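# The Price of Misspecification in Kernel Bandits: Two-Term Minimax Regret under Matérn and Squared-Exponential Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel bandits assume that the reward has bounded RKHS norm, which in practice holds only up to a uniform error $\varepsilon$. General guarantees charge $\varepsilon T\sqrt{\gamma_T}$ for this error, where $\gamma_T$ is the information gain, and recent work lowers the factor $\sqrt{\gamma_T}$ to logarithmic factors for certain kernels. We determine the true price for the two standard kernel families. For the Matérn kernel of smoothness $\nu>2$ on $[0,1]^d$, the minimax regret is
$$2\varepsilon T+\widetilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+\varepsilon^{\frac{d(\nu-2)}{\nu(d+4)}}\,T^{\frac{d+2}{d+4}}\Big).$$
The squared-exponential kernel corresponds to $\nu=\infty$, and the last term is absent for $\nu\le2$. The coefficient $2$ is exact in every dimension. Our algorithm pays for the range of the residual, while the residual's influence on regression enters only the second-order terms. Without knowing $\varepsilon$, it attains $(2+\tau)\varepsilon T$ plus the near-optimal well-specified rate, for every $\tau>0$ and every action set. Not knowing $\varepsilon$ has a polynomial cost in the second-order term, which we also determine up to logarithms.

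## 1 Introduction

Kernel bandits model the sequential optimization of noisy black-box functions, as in hyperparameter tuning and experimental design [1]. The kernel is usually Matérn or squared-exponential (SE), and it is chosen for convenience, so the true reward is at best close to a function of small RKHS norm. How much regret does a uniform modelling error $\varepsilon$ force on the learner?

Existing analyses amplify this error. Bogunovic and Krause [2] obtain regret $\widetilde O(\sqrt{T\gamma_T}+\varepsilon T\sqrt{\gamma_T})$, and lower bounds for linear bandits show that some kernels require amplification [3, 4]. Maran and Szepesvári [5] reduce it to logarithmic factors under spectral conditions. Any factor that grows with $T$ still makes the guarantee eventually vacuous at fixed $\varepsilon$. Treating the points of a fine grid as unrelated arms avoids amplification, but loses the fast rates of smooth kernels. To our knowledge, the best possible coefficient of $\varepsilon T$ at those rates was unknown.

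Our analysis has a parallel in an idea of Mondal, Shihab and Sharma [6] for graph bandits. They truncate the reward to low frequencies and split the cost of the residual in two. Its *leverage* is the bias it injects into the regression through the arms actually played. Its *width* is its range over the candidate arms. They observe that a large residual can have small leverage. We show that in kernel bandits the learner can enforce a uniform-norm analogue of this. It samples points at which every residual has bounded influence on the fit, and it audits the regression against direct plays of a small pool of arms. To first order, only the width $2\varepsilon T$ remains.

**Contributions.**

- **Optimal coefficient.** One algorithm, with no knowledge of $\varepsilon$, has regret $(2+\tau)\varepsilon T$ plus the well-specified rate. It allows arbitrary action sets and residuals that change adversarially over time.
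- **Two-term minimax formula.** We determine the excess of the minimax regret over $2\varepsilon T$ up to logarithms, for all $\varepsilon\in[0,1]$ and all smoothness levels.
- **Price of adaptation.** We give matching bounds on the trade-off between well-specified regret and misspecified regret when $\varepsilon$ is unknown.

## 2 Related Work

**Kernel bandits.** Srinivas et al. [1] introduced regret bounds based on $\gamma_T$. Scarlett, Bogunovic and Cevher [7] proved lower bounds for the Matérn and SE kernels, which elimination algorithms match up to logarithms [8].

**Misspecified linear bandits.** In dimension $D$, amplification of order $\sqrt D$ is unavoidable, up to logarithms, at polynomial sample sizes [3, 4]. The hard feature sets are nearly orthogonal families, which need not arise from a given kernel. The leverage–width bound of [6] is an oracle inequality for linear UCB, and it does not guarantee that the leverage is small.

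**Misspecified kernel bandits.** The bounds of [2, 9] apply to general kernels and amplify $\varepsilon$ by the square root of an effective dimension. The closest work is [5]. It gives logarithmic or polylogarithmic amplification offline through Lebesgue constants, and an online penalty $\widetilde O(\varepsilon T)$ through domain splitting under a localized eigendecay condition. The Lebesgue-constant view of amplification in regression is developed in [10].

**Smooth bandits and adaptation.** Local polynomial models give near-optimal regret for Hölder rewards [11]. Adaptation to unknown smoothness is costly [12, 13], and our lower bound uses the same hidden-peak pattern as those works. Our index rule follows regret balancing [14] and unbalanced confidence indices [15].

**Polynomial meshes.** Interpolation points of high degree control polynomials of lower degree on any compact set [16]. Barvinok [17] uses Chebyshev polynomials in the same way to approximate convex bodies. Lemma 1 combines these known devices with barycentric spanners [18].

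These works do not give the exact coefficient of $\varepsilon T$ in kernel bandits, or the term that follows it.

## 3 Setup and Algorithm

**Kernels.** Let $k(x)=\int e^{i\omega\cdot x}s(\omega)\,d\omega$, where $s$ is a probability density on $\mathbb R^d$. For the Matérn kernel, $s(\omega)\propto(\lambda^2+|\omega|^2)^{-\nu-d/2}$. For the SE kernel, $s$ is an isotropic Gaussian and we write $\nu=\infty$. The RKHS unit ball $\mathcal F$ consists of the real functions
$$f(x)=\int e^{i\omega\cdot x}u(\omega)s(\omega)\,d\omega,\qquad \int|u|^2s\le1. \tag{1}$$
In particular $|f|\le1$. Set
$$\alpha=d/\nu,\qquad R_0=T^{\frac{1+\alpha}{2+\alpha}}.$$
Constants $c,C$ depend only on $d$ and the kernel, and $\widetilde O$ hides powers of $\log T$.

**Bandit interaction.** The action set is any nonempty $X\subseteq[0,1]^d$. In round $t\le T$ the learner plays $x_t\in X$ and observes
$$y_t=\mu_t(x_t)+\zeta_t,\qquad \sup_{x\in X}|\mu_t(x)-f(x)|\le\varepsilon,$$
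for a fixed unknown $f\in\mathcal F$. The function $\mu_t$ may depend on the past. The noise $\zeta_t$ is $1$-sub-Gaussian given the past, $\mu_t$ and $x_t$. With $f^\star=\sup_Xf$, define the regret and the *shortfall* by
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sup_X\mu_t-\mu_t(x_t)\Big),\qquad \mathrm{Sh}(T)=\sum_{t=1}^T\big(f^\star-\varepsilon-\mu_t(x_t)\big).$$
Since $\sup_X\mu_t\le f^\star+\varepsilon$,
$$\mathrm{Reg}(T)\le2\varepsilon T+\mathrm{Sh}(T). \tag{2}$$

The class $\mathcal F$ is equicontinuous, so some finite subset of $X$ contains a $1/T$-maximizer of every $f\in\mathcal F$. The algorithm works on that subset, which adds at most $1$ to the shortfall. In the upper-bound proofs we therefore take $X$ finite and let $x^\star$ maximize $f$.

**Local models.** Let $\mathcal P_m$ be the polynomials of total degree at most $m$, and write $\operatorname{osc}_Zp=\max_Zp-\min_Zp$.

**Definition 1 (Net).** An *$(m,\eta)$-net* of a finite set $S$ is a subset $Z\subseteq S$ such that
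$$\max_Sp\le\max_Zp+\tfrac\eta2\operatorname{osc}_Zp\qquad\text{for all }p\in\mathcal P_m .$$

**Assumption 1 (Touching minorants).** For each $b\in[\frac1{128T},1]$ there are a partition $\mathcal Q_b$ of $[0,1]^d$ and a degree $m_b\ge1$ with the following property. For every $f\in\mathcal F$, $Q\in\mathcal Q_b$ and $z\in Q$, some $p\in\mathcal P_{m_b}$ satisfies
$$p(z)=f(z),\qquad f-b\le p\le f\ \text{ on }Q.$$
Moreover, $|\mathcal Q_b|\,(m_b\log 2m_b)^d\le Kb^{-\alpha}$ for some $K\ge1$ independent of $b$.

Lemma 2 verifies this assumption for all $\nu>2$.

**Algorithm.** The inputs are a confidence level $\delta\in(0,1)$ and a resolution $\rho=2^{1-J}\in[1/T,1]$, where $J$ is an integer. Put $L=\log(4T/\delta)$ and $\beta=\frac{2(1+\alpha)}{d+2}$, so that $\beta\in(0,1)$ when $\nu>2$. For $\ell=0,\dots,J$ and $j=J-\ell$, set
$$a_\ell=2^{1-\ell},\qquad b_\ell=\frac{a_\ell}{128},\qquad \eta_\ell=\min\{1,\,(j+1)^22^{-\beta j}\},\qquad \varphi_\ell=\eta_\ell a_\ell .$$

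Each round is given to one *expert*. One expert, the explorer, runs regression-based elimination. Every other expert always plays a single point. Each expert $i$ has a *fee* $\varphi(i)$, and each round carries a *bonus* $B_t\ge0$. After $n\ge1$ rounds of its own, expert $i$ has index
$$I_i=\frac1n\Big[\sum_{\text{rounds }t\text{ of }i}(y_t+B_t)+\frac L{\varphi(i)}\Big]-\varphi(i). \tag{3}$$
An unused expert has index $+\infty$.

> **Algorithm 1: Audited Elimination**
>
> Start with $S_0=X$ and the explorer at level $0$. Give each round to an available expert of largest index.
>
> *Pools.* As soon as $S_\ell$ is defined, take an $(m_{b_\ell},\eta_\ell)$-net of each nonempty $S_\ell\cap Q$, $Q\in\mathcal Q_{b_\ell}$. Each net point becomes a new expert with fee $\varphi_\ell$ and bonus $0$. These experts form pool $\ell$ and are never removed.
>
> *Explorer.* Its fee is $\rho$. At level $\ell<J$ its bonus is $a_\ell$, and it uses its rounds as follows.
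>
> 1. Take an $(m_{b_\ell},1)$-net $Z_Q$ of each nonempty $S_\ell\cap Q$, $Q\in\mathcal Q_{b_\ell}$.
> 2. Play each net point $z$ for a batch of $\lceil2L/b_\ell^2\rceil$ rounds, with average reward $\bar y(z)$.
> 3. On each cell, let $\widehat f$ minimize $\max_{Z_Q}|p-\bar y|$ over $p\in\mathcal P_{m_{b_\ell}}$.
> 4. Set $S_{\ell+1}=\{x\in S_\ell:\widehat f(x)\ge\max_{S_\ell}\widehat f-a_\ell/4\}$ and move to level $\ell+1$.
>
> The explorer retires on reaching level $J$.

All nets are those of Lemma 1. Once $b_\ell<\varepsilon$, the explorer may discard every good action. By then a good action is already in a pool, and the index rule limits what the explorer can lose.

## 4 Theory

Table 1 lists the guarantees. All proofs are in Appendix A.

| Regime | Knowledge of $\varepsilon$ | Regret beyond $2\varepsilon T$ |
|---|---|---|
| $\nu\le2$ (Prop. 5, Thm. 7) | not needed | $R_0$ |
| $\nu>2$ (Thm. 7) | known | $R_0\,(1+\varepsilon T/R_0)^{\frac{d-2\alpha}{d+4}}$ |
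| $\nu>2$, regret $\widetilde O(R_0)$ required at $\varepsilon=0$ (Thm. 6) | unknown | $R_0\,(1+\varepsilon T/R_0)^{\frac{d-2\alpha}{d+2}}$ |

*Table 1: On the cube, each entry is tight up to logarithms for $\varepsilon\le1/6$.*

### 4.1 Bounded leverage on any action set

Elimination produces irregular active sets, so the sampling points must work without any geometric condition.

**Lemma 1 (Small nets).** For $m\ge1$ and $\eta\in(0,1]$, every nonempty finite $S\subset\mathbb R^d$ has an $(m,\eta)$-net of size at most
$$C\,(m\log2m)^d\,\eta^{-d/2}\log^d(2/\eta).$$

Applying Definition 1 to $\pm p$ shows that an $(m,1)$-net satisfies
$$\max_S|p|\le2\max_Z|p|\qquad\text{for all }p\in\mathcal P_m. \tag{4}$$
This is a uniform-norm counterpart of small residual leverage. Errors at the sampled points move the fit by at most a constant multiple of their size, whatever the dimension of the model.

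**Lemma 2 (Frequency truncation).** Assumption 1 holds with $K=O(1)$ for the Matérn kernel with $\nu>2$, and with $K=O(\log^d(2T))$ for the SE kernel.

The minorant equals $f$ at the chosen point. Taking that point to be $x^\star$ lets a model of accuracy $b$ certify a point whose gap is much smaller than $b$.

### 4.2 Regret without knowledge of the misspecification

**Theorem 3 (Regret of Audited Elimination).** Let $\nu>2$ and $\psi(u)=(1+u)^{1-\beta}\log^2(e+u)$. For every $\varepsilon\ge0$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le2\varepsilon T+C\Big[KL\rho^{-(1+\alpha)}+T\rho\,\psi(\varepsilon/\rho)\Big].$$

**Corollary 4 (Optimal coefficient).** Let $\nu>2$. For a choice of $\rho$ that depends on neither $\varepsilon$ nor $\tau$, with probability at least $1-\delta$ and for every $\tau>0$,
$$\mathrm{Reg}(T)\le(2+\tau)\varepsilon T+C_\tau\cdot\begin{cases}T^{\frac{\nu+d}{2\nu+d}}L^{\frac{\nu}{2\nu+d}}&\text{(Matérn)},\\[2pt] \sqrt{TL\log^d(2T)}&\text{(SE)}.\end{cases}$$

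Adding a constant to all rewards shifts all fits and indices by that constant. Hence, for a fixed reward function $g$, both bounds hold with $2\varepsilon$ replaced by the range of $g-f$ on $X$. The leading term is then the cumulative residual width of [6].

For rough kernels no regression is needed.

**Proposition 5 (Rough kernels).** For $\nu\le2$, the index rule (3) applied to one fixed pool has $\mathbb E\,\mathrm{Reg}(T)\le2\varepsilon T+\widetilde O(R_0)$ for every $\varepsilon\ge0$.

### 4.3 Main result: the two-term minimax regret

In this subsection $X=[0,1]^d$ and the noise is standard Gaussian. An *$\varepsilon$-instance* is a pair $(f,g)$ with $f\in\mathcal F$, $\sup_X|g-f|\le\varepsilon$ and $\mu_t=g$ for all $t$. Define
$$G(R,\varepsilon)=T\big(\varepsilon^{d/2-\alpha}/R\big)^{\frac2{d+2}}.$$

**Theorem 6 (Price of adaptation).** Let $\nu>2$ and $R\in[R_0,T]$.

(a) One algorithm has $\mathbb E\,\mathrm{Reg}(T)\le2\varepsilon T+\widetilde O\big(R+G(R,\varepsilon)\big)$ for all $\varepsilon\in[0,1]$.

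(b) Suppose an algorithm has expected regret at most $R$ on every $0$-instance. Then for each $\varepsilon\in[R^{-1/(1+\alpha)},1/6]$, it has $\mathbb E\,\mathrm{Reg}(T)\ge2\varepsilon T+c\,G(R,\varepsilon)$ on some $\varepsilon$-instance.

For $\varepsilon<R^{-1/(1+\alpha)}$ we have $G(R,\varepsilon)\le R$, so the extra term in (a) is absorbed.

**Theorem 7 (Minimax regret).** Let $\mathcal R^\star(T,\varepsilon)$ be the minimax expected regret over $\varepsilon$-instances. Set
$$H=\varepsilon^{\frac{d-2\alpha}{d+4}}\,T^{\frac{d+2}{d+4}}\ \text{ if }\nu>2,\qquad H=0\ \text{ if }\nu\le2.$$
For all $T\ge C$ and all $\varepsilon\in[0,1]$,
$$c\,(R_0+H)\ \le\ \mathcal R^\star(T,\varepsilon)-2\varepsilon T\ \le\ \widetilde O(R_0+H).$$

The term $H$ has a geometric cause. The residual can erase a bump of $f$ up to height $\varepsilon$, leaving only its tip visible. That tip is quadratic however smooth $f$ is. At constant $\varepsilon$, the second-order term is therefore $T^{(d+2)/(d+4)}$ for every $\nu\ge2$.

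## 5 Conclusion

For Matérn and SE kernels, misspecification costs the range of the residual in each round, with no first-order amplification. Separating that range from the residual's influence on regression leads to one algorithm that attains both the minimax regret and the optimal adaptation trade-off. Smoothness and knowledge of $\varepsilon$ affect only the excess over $2\varepsilon T$.

## Appendix A: Proofs

### Proof of Lemma 1

*Sketch.* Take interpolation points for a higher degree. If $p$ overshoots its range on those points, a Chebyshev polynomial of $p$ violates the interpolation bound.

Let $q=\lceil C_d\,\eta^{-1/2}\log(2m/\eta)\rceil$ and $D=(qm+1)^d$. For $C_d$ large enough, $\log(4D)\le q\sqrt\eta$. Since $\log(2m/\eta)\le3\log(2m)\log(2/\eta)$, the number $D$ obeys the claimed size bound.

Let $v_1,\dots,v_r$ be a basis of the restrictions of $\mathcal P_{qm}$ to $S$, so $r\le D$. Choose $Z=\{z_1,\dots,z_r\}\subseteq S$ with $\det[v_i(z_j)]\ne0$, such that replacing one point by another point of $S$ at most doubles the absolute determinant. Repeated swapping finds such a set. By Cramer's rule, each $v\in\mathcal P_{qm}$ satisfies $v(x)=\sum_jl_j(x)v(z_j)$ on $S$ with $|l_j(x)|\le2$. Hence
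$$\max_S|v|\le2D\max_Z|v|. \tag{5}$$

Let $p\in\mathcal P_m$. If $p$ is constant on $Z$, then (5) shows that it is constant on $S$. Otherwise, shift and rescale so that $\min_Zp=-1$ and $\max_Zp=1$. Write $\max_Sp=\cosh\theta$ with $\theta\ge0$.

Apply (5) to $\mathsf T_q\circ p$, where $\mathsf T_q$ is the Chebyshev polynomial of degree $q$. This gives $e^{q\theta}/2\le\cosh(q\theta)\le2D$, so $\theta\le\sqrt\eta\le1$. Therefore
$$\max_Sp-\max_Zp=\cosh\theta-1\le\theta^2\le\eta=\tfrac\eta2\operatorname{osc}_Zp.\qquad\blacksquare$$

### Proof of Lemma 2

*Sketch.* Expand low frequencies to high order and high frequencies to first order. Both remainders lie below a quadratic that vanishes at $z$.

Let $Q$ have diameter at most $h$, and put $y=x-z$. Fix a degree $m\ge2$ and a cutoff $\Omega$. In (1), write $e^{i\omega\cdot x}=e^{i\omega\cdot z}e^{i\omega\cdot y}$. Replace $e^{i\omega\cdot y}$ by its Taylor polynomial of degree $m$ when $|\omega|\le\Omega$, and of degree $1$ otherwise. Let $p_0\in\mathcal P_m$ be the real part of the resulting integral.

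The two remainders are at most $|y|^2h^{m-1}|\omega|^{m+1}/(m+1)!$ and $|y|^2|\omega|^2/2$. By Cauchy–Schwarz, $|f(x)-p_0(x)|\le\kappa|y|^2$ on $Q$, where
$$\kappa^2=\frac{h^{2m-2}}{((m+1)!)^2}\int_{|\omega|\le\Omega}|\omega|^{2m+2}s+\frac14\int_{|\omega|>\Omega}|\omega|^4s .$$
Thus $p=p_0-\kappa|y|^2$ satisfies $p(z)=f(z)$ and $f-2\kappa h^2\le p\le f$ on $Q$.

*Matérn.* Take $m=\lceil\nu\rceil$ and $\Omega=1/h$. Since $s(\omega)\le C|\omega|^{-2\nu-d}$ and $2<\nu<m+1$, both terms are $O(h^{2\nu-4})$. So $2\kappa h^2\le Ch^\nu$. Cubes of diameter at most $h=cb^{1/\nu}$ suffice, and $O(b^{-d/\nu})$ of them partition the unit cube.

*SE.* Use a single cell, with $h=\sqrt d$ and $\Omega=\infty$. Gaussian moments satisfy $\int|\omega|^{2m+2}s\le(Cm)^{m+1}$, so $2\kappa h^2\le2(C'/\sqrt m)^{m+1}$. The least $m\ge2$ for which this is at most $b$ satisfies $m\log2m=O(\log(2/b))$. $\blacksquare$

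### Proof of Theorem 3

*Sketch.* Elimination is correct down to the scale of $\varepsilon$, and the pool created at that scale contains a nearly optimal point. Some index is therefore always high, which forces every expert in use to earn a high average reward.

**Step 1: noise.** Number the experts in order of first use, and number the batches likewise. There are at most $T$ of each. Assign the parameter $\sigma=2\varphi(i)$ to expert $i$, and $\sigma=b_\ell$ to a batch at level $\ell$.

Whether round $t$ belongs to the $j$-th expert or batch is known before $\zeta_t$ is drawn, and so is its parameter. Hence $\exp\sum_t(\pm\sigma\zeta_t-\sigma^2/2)$, summed over the rounds of that expert or batch so far, is a nonnegative supermartingale starting at $1$. By Ville's inequality, all $4T$ of these processes stay below $e^L$ with probability at least $1-\delta$.

On that event, the noise in the first $n$ rounds of any expert or batch sums to at most $\sigma n/2+L/\sigma$ in absolute value. Every completed batch at level $\ell$ thus has average noise at most $b_\ell$ in absolute value. For every expert $i$ and every $n$,
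$$\Big|\sum_{\text{first }n\text{ rounds of }i}\zeta_t\Big|\le\varphi(i)\,n+\frac L{\varphi(i)}. \tag{6}$$
We work on this event from now on.

**Step 2: the index rule.** Let $M_i(n)$ be the sum of $\mu_t(x_t)+B_t$ over the first $n\ge1$ rounds of expert $i$. By (3) and (6), its index after these rounds satisfies
$$\frac{M_i(n)}n-2\varphi(i)\ \le\ I_i\ \le\ \frac{M_i(n)+2L/\varphi(i)}n. \tag{7}$$

Suppose that in every round some available expert has index at least $v$, where $v\le1-\varepsilon$. Consider an expert used $n_i\ge1$ times in total. Its index was at least $v$ just before its last round, so (7) gives
$$M_i(n_i-1)\ge(n_i-1)v-2L/\varphi(i).$$
With $M_i(0)=0$, this also holds when $n_i=1$. The last round has mean reward at least $-1-\varepsilon\ge v-2$. Summing over experts and using $\varphi(i)\le2$ and $L\ge1$ gives
$$\mathrm{Sh}(T)\le T(f^\star-\varepsilon-v)+\sum_tB_t+6L\sum_i\frac1{\varphi(i)}. \tag{8}$$

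**Step 3: elimination above the misspecification scale.** Let $\ell^\star$ be the first level with $b_\ell<\varepsilon$, or $J$ if there is none. We claim that every set $S_\ell$ constructed with $\ell\le\ell^\star$ satisfies
$$x^\star\in S_\ell,\qquad f\ge f^\star-a_\ell\ \text{ on }S_\ell. \tag{9}$$
This holds at $\ell=0$ because $a_0=2$.

Assume it holds at some $\ell<\ell^\star$, and write $b=b_\ell\ge\varepsilon$. On a cell $Q$, Assumption 1 gives a polynomial $p$ with $|p-f|\le b$. Approximation, misspecification and noise each contribute at most $b$, so $|p-\bar y|\le3b$ on $Z_Q$. The minimizer $\widehat f$ obeys the same bound, and so $|\widehat f-p|\le6b$ on $Z_Q$. By (4),
$$|\widehat f-f|\le12b+b\le a_\ell/8\qquad\text{on }S_\ell\cap Q.$$
It follows that $\widehat f(x^\star)\ge\max_{S_\ell}\widehat f-a_\ell/4$, so $x^\star$ survives. Every survivor $x$ has
$$f(x)\ge\widehat f(x^\star)-3a_\ell/8\ge f^\star-a_\ell/2.$$
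This proves (9) at level $\ell+1$.

**Step 4: some index is always high.** Put $\varphi^\star=\varphi_{\ell^\star}$ and $v=f^\star-\varepsilon-3\varphi^\star$. Since $\beta\le1$, we have $\varphi^\star\ge\rho$.

Before $S_{\ell^\star}$ is constructed, the explorer is available. By (9), each of its rounds so far has $\mu_t(x_t)+B_t\ge f^\star-\varepsilon$. By (7), its index is at least $f^\star-\varepsilon-2\rho\ge v$.

Afterwards, pool $\ell^\star$ is available. Let $Q$ be the cell at that level containing $x^\star$, and let $p$ be the minorant touching $f$ at $x^\star$. By (9), the values of $p$ on $S_{\ell^\star}\cap Q$ lie in $[f^\star-2a_{\ell^\star},f^\star]$, and $p(x^\star)=f^\star$. Definition 1 gives a pool point $z$ with
$$f(z)\ge p(z)\ge f^\star-\eta_{\ell^\star}a_{\ell^\star}=f^\star-\varphi^\star.$$
Its mean reward is always at least $f^\star-\varphi^\star-\varepsilon$. By (7), its index is always at least $v$. Thus (8) applies, with first term $3T\varphi^\star$.

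**Step 5: summing the costs.** Let $j^\star=J-\ell^\star$. The definition of $\ell^\star$ gives $2^{j^\star}\le\max\{1,128\varepsilon/\rho\}$, so
$$\varphi^\star\le\rho\,2^{(1-\beta)j^\star}(j^\star+1)^2\le C\rho\,\psi(\varepsilon/\rho).$$

By Lemma 1 and Assumption 1, the explorer uses at most $CKa_\ell^{-\alpha}$ net points at level $\ell$. It plays each at most $CL/a_\ell^2$ times with bonus $a_\ell$. Therefore
$$\sum_tB_t\le CKL\sum_{\ell<J}a_\ell^{-(1+\alpha)}\le CKL\rho^{-(1+\alpha)}.$$

Pool $\ell=J-j$ contributes to $\sum_i1/\varphi(i)$ at most
$$CK\rho^{-(1+\alpha)}\cdot\Big[2^{-(1+\alpha)j}\,\eta_\ell^{-(d+2)/2}\log^d(2/\eta_\ell)\Big].$$
If $\eta_\ell=1$, the bracket is at most $2^{-j}$. Otherwise $\eta_\ell^{-(d+2)/2}=2^{(1+\alpha)j}(j+1)^{-(d+2)}$ and $\log(2/\eta_\ell)\le j+1$, so the bracket is at most $(j+1)^{-2}$. Both sequences are summable, and the explorer contributes $1/\rho$. Hence $\sum_i1/\varphi(i)\le CK\rho^{-(1+\alpha)}$.

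Substituting these three bounds into (8) and using (2) completes the proof. $\blacksquare$

Since $\mathrm{Sh}(T)\le2T$ always, choosing $\delta=1/T$ turns the theorem into a bound in expectation at an additive cost of $2$.

### Proof of Corollary 4

If $KL>T$, the claim follows from $\mathrm{Sh}(T)\le2T$. Otherwise, take $\rho$ to be $(KL/T)^{1/(2+\alpha)}$ rounded up to a power of two. Then $KL\rho^{-(1+\alpha)}\le T\rho$. Since $\psi$ is continuous and $\psi(u)=o(u)$, we have $C\psi(u)\le\tau u+C_\tau$ for all $u\ge0$. Apply Theorem 3 and Lemma 2. $\blacksquare$

### Proof of Proposition 5

*Sketch.* For $\nu\le2$, a single global quadratic minorant is accurate enough.

Let $h=T^{-1/(2\nu+d)}$. Split (1) at $|\omega|=1/h$ and take real parts, giving $f=f_{\rm lo}+f_{\rm hi}$. By Cauchy–Schwarz, $|f_{\rm hi}|\le E:=Ch^\nu$. Also,
$$\int_{|\omega|\le1/h}(|\omega|^2+|\omega|^4)\,s\le Ch^{2\nu-4}\log(2/h).$$
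So the gradient and Hessian of $f_{\rm lo}$ have norm at most $W=Ch^{\nu-2}\sqrt{\log(2/h)}$. The quadratic
$$p(x)=f_{\rm lo}(x^\star)+\nabla f_{\rm lo}(x^\star)\cdot(x-x^\star)-\tfrac W2|x-x^\star|^2-E$$
satisfies $p\le f$, $\ p(x^\star)\ge f^\star-2E$ and $\operatorname{osc}_Xp\le CW$.

Use a $(2,h^2)$-net of $X$ as the only pool, with fee $h^\nu$, no explorer, and $\delta=1/T$. The pool has $\widetilde O(h^{-d})$ points, and one of them satisfies $f(z)\ge f^\star-2E-Ch^2W$. Steps 1 and 2 above apply with $v=f(z)-\varepsilon-2h^\nu$. They give
$$\mathbb E\,\mathrm{Sh}(T)\le\widetilde O(Th^\nu+h^{-d-\nu})=\widetilde O(R_0).\qquad\blacksquare$$

### Two lemmas for the lower bounds

**Lemma 8 (The width is unavoidable).** For any algorithm, the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over $\varepsilon$-instances equals $2\varepsilon T$ plus the supremum of $\mathbb E\,\mathrm{Sh}(T)$. Moreover, the minimax expected shortfall is nondecreasing in $\varepsilon$.

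*Proof.* One inequality is (2). For the other, fix an instance $(f,g)$ and $\tau>0$. Only countably many points are played with positive probability. By continuity of $f$, some point $z$ outside this set has $f(z)\ge f^\star-\tau$. Redefine $g(z)=f(z)+\varepsilon$. The law of the trajectory is unchanged, and the expected regret becomes at least $2\varepsilon T+\mathbb E\,\mathrm{Sh}(T)-\tau T$. Let $\tau\to0$.

For monotonicity, let $\varepsilon'<\varepsilon$. Subtracting $\varepsilon-\varepsilon'$ from all rewards turns an $\varepsilon'$-instance into an $\varepsilon$-instance with the same shortfall. Any algorithm for level $\varepsilon$ therefore yields one for level $\varepsilon'$ that is at least as good. $\blacksquare$

**Lemma 9 (Hidden tip).** Let $\nu>2$, $\varepsilon\in(0,1/6]$ and $R>0$. Put $\Delta=c_1\min\{\varepsilon,G(R,\varepsilon)/T\}$ for a sufficiently small constant $c_1\le1$. Suppose an algorithm has expected regret at most $R$ when the reward function is $g_0=\Delta k$. Then $\mathbb E\,\mathrm{Sh}(T)\ge\Delta T/2$ on some $\varepsilon$-instance.

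*Proof.* Both kernels are positive and radially decreasing, with $k(0)=1$. Using $1-k(x)\ge\int_{|\omega|\le1}(1-\cos(\omega\cdot x))\,s$ for $|x|\le1$, we get a constant $c_0\in(0,1]$ with
$$1-k(x)\ge c_0\min\{1,|x|^2\}. \tag{10}$$

*The instances.* Let $w=(6\varepsilon)^{1/\nu}\le1$, so that $w=1$ for SE. For $z\in[3/4,1]^d$, define
$$\chi_z(x)=(\varepsilon+2\Delta)\,k\big((x-z)/w\big),\qquad f_z=g_0+\chi_z,\qquad g_z=g_0+(\chi_z-\varepsilon)_+ .$$
The function $k((\cdot-z)/w)$ has representation (1) with $|u(\omega)|=w^ds(w\omega)/s(\omega)$. For Matérn, $s(w\omega)\le w^{-2\nu-d}s(\omega)$, so its RKHS norm is at most $w^{-\nu}=1/(6\varepsilon)$. For SE its norm is $1$. In both cases $\chi_z$ has norm at most $1/2$, and hence $f_z\in\mathcal F$. Also $f_z-g_z=\min\{\chi_z,\varepsilon\}\in[0,\varepsilon]$. Thus $(f_z,g_z)$ is an $\varepsilon$-instance.

We have $0\le g_z-g_0\le2\Delta$. If $2c_1\le c_0$, then (10) shows that this difference vanishes outside the ball around $z$ of radius
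$$r=w\sqrt{2\Delta/(c_0\varepsilon)}.$$
Take $c_1$ small enough that $r\le1/64$.

*The tip is hard to find.* Let $N_z$ count the plays in this ball, and let $N_U$ count the plays in $U=[1/2,1]^d$. Write $\mathbb P_0$ and $\mathbb P_z$ for the laws of the trajectory under $g_0$ and $g_z$. Under $g_0$, each play in $U$ has regret at least $c_0\Delta/4$. So $\mathbb E_0N_U\le4R/(c_0\Delta)$.

Draw $z$ uniformly. A fixed action lies in the ball with probability at most $(8r)^d\le1/8$, and with probability $0$ if it is outside $U$. The chain rule for relative entropy gives
$$\operatorname{avg}_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le2\Delta^2\operatorname{avg}_z\mathbb E_0N_z\le\frac{8\Delta R\,(8r)^d}{c_0}\le CR\,\Delta^{1+d/2}\varepsilon^{\alpha-d/2}\le Cc_1^{1+d/2}.$$
For small $c_1$ this is at most $1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. Hence
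$$\operatorname{avg}_z\mathbb E_zN_z\le T/8+T/8=T/4.$$

*The shortfall.* Fix $z$ with $\mathbb E_zN_z\le T/4$. We have $\sup_Xf_z-\varepsilon\ge2\Delta$. On the other hand, $g_z\le\Delta$ outside the ball and $g_z\le3\Delta$ inside it. Therefore
$$\mathbb E_z\mathrm{Sh}(T)\ge\Delta T-2\Delta\,\mathbb E_zN_z\ge\Delta T/2.\qquad\blacksquare$$

### Proof of Theorem 6

(a) Use Theorem 3 with $\delta=1/T$ and $\rho$ equal to $R^{-1/(1+\alpha)}\in[1/T,1]$ rounded up to a power of two. Then $\rho^{-(1+\alpha)}\le R$, and $R\ge R_0$ gives $T\rho\le2R$. Since $1-\beta=\frac{d-2\alpha}{d+2}$,
$$T\rho\,\psi(\varepsilon/\rho)\le\widetilde O\big(T\rho+T\rho^\beta\varepsilon^{1-\beta}\big)=\widetilde O\big(R+G(R,\varepsilon)\big).$$

(b) The condition $\varepsilon\ge R^{-1/(1+\alpha)}$ is equivalent to $G(R,\varepsilon)\le\varepsilon T$. So $\Delta T=c_1G(R,\varepsilon)$ in Lemma 9. The hypothesis of that lemma holds because $(g_0,g_0)$ is a $0$-instance. Lemma 8 converts its conclusion into the stated regret bound. $\blacksquare$

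### Proof of Theorem 7

*Upper bound.* For $\nu\le2$, use Proposition 5. For $\nu>2$, use Theorem 6(a) with $R=\max\{R_0,H\}\le T$. If $\varepsilon=0$, then $G=0$. Otherwise $G(R,\varepsilon)\le G(H,\varepsilon)=H$.

*Lower bound.* Fix an algorithm, and let $R$ be its worst-case expected shortfall over $\varepsilon$-instances. By Lemma 8, it suffices to prove $R\ge cR_0$ and $R\ge cH$.

We use the following theorem of [7]. On $[0,1]^d$, with unit RKHS norm, standard Gaussian noise and $T\ge C$, the well-specified minimax regret is at least $cT^{(\nu+d)/(2\nu+d)}$ for Matérn and at least $c\sqrt{T(\log T)^{d/2}}$ for SE. At $\varepsilon=0$, shortfall equals regret. The monotonicity in Lemma 8 therefore gives $R\ge cR_0$, which finishes the case $\nu\le2$.

Let $\nu>2$. Then $H=R_0(\varepsilon T/R_0)^\theta$ with $\theta=\frac{d-2\alpha}{d+4}\in(0,1)$. If $\varepsilon\le R_0/T$, then $H\le R_0$ and we are done.

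Suppose $R_0/T<\varepsilon\le1/6$, so that $H\le\varepsilon T$. Take $\Delta$ as in Lemma 9 for this $R$. The pair $\big((\varepsilon+\Delta)k,\ \Delta k\big)$ is an $\varepsilon$-instance. Its shortfall is $\sum_t\Delta(1-k(x_t))$, which is exactly the regret under $g_0=\Delta k$. The hypothesis of Lemma 9 therefore holds, and
$$R\ge\tfrac{c_1}2\min\{\varepsilon T,\ G(R,\varepsilon)\}.$$
If $R\le H$, then $G(R,\varepsilon)\ge G(H,\varepsilon)=H$, so the right side is at least $c_1H/2$. In either case $R\ge c_1H/2$.

Finally, for $\varepsilon\in(1/6,1]$, monotonicity reduces the claim to $\varepsilon=1/6$ at the cost of a constant factor. $\blacksquare$

## Appendix B: Limitations

The coefficient $2$ is dimension-free, but the constants in the other terms grow at least exponentially with $d$. The results are therefore consistent with the high-dimensional lower bounds of [3, 4]. The second-order terms are tight only up to logarithms, and the lower bounds are proved on the cube. The kernel, the norm bound and the horizon are assumed known. Action sets that change between rounds are not covered, and the algorithm has not been evaluated empirically.
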